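# Feasibility and Quadratic Barriers in State and Input Constrained Adaptive Control: The Sharp Dimension Exponent for Euclidean Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained model reference adaptive control (MRAC) often assumes that some input can satisfy the constraints, and then enforces them with a linear gain and a quadratic barrier. This paper determines the dimension exponent of the loss in that step, for stabilizable linear plants of order $n$ with Euclidean bounds on the state and the input. Fix $M>1$. Suppose that open-loop inputs can satisfy both bounds from every state in a ball $M$ times smaller than the state constraint. Then, for every $\varepsilon>0$, one linear feedback with an invariant ellipsoid does so from a ball smaller by a factor of at most $C(M,\varepsilon)\,n^{\theta+\varepsilon}$, where
$$\theta=\tfrac12+\tfrac1\pi\arccos\tfrac1M .$$
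Single-input examples show that $\theta$ cannot be lowered, either for static linear feedback or for any controller that keeps an origin-centered ellipsoid invariant. A smooth barrier adaptive law attains the same exponent and tracks asymptotically, provided the input matrix is known, the uncertainty is matched with a known bound, and the reference uses at most half of each constraint.

## I. Introduction

A safety-critical controller must limit the plant state while working with limited actuators. Whether this is possible at all is a property of the plant. Whether a particular design method achieves it is a separate question.

In MRAC, state constraints are commonly enforced by a barrier Lyapunov function (BLF) built on a quadratic form [2], [3]. Input constraints are handled by modifying the error signal [4] or by confining the state to an invariant ellipsoid [5], [6]. Ghosh and Bhasin [1] proposed to meet both, assuming only that a feasible policy exists. Their analysis adapts two matrices independently although their sum is fixed, and their barrier is defined only on an ellipsoid inside the assumed ball of initial errors. Their conclusions are therefore not used here, but their question remains: how much does feasibility guarantee for a quadratic barrier design?

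Later work gives feasibility conditions for particular controllers [7]–[9], and transient bounds under linear feedback are studied in [10]. The closest dimension estimates concern systems without inputs. For a stable matrix, the best quadratic bound can exceed the true peak by a factor linear in the dimension, and the sharp constant is known when the peak is unrestricted [11]. Examples based on conditional bases appear in [12]–[14]. These estimates start from given linear dynamics, whereas a feasible policy may be nonlinear and discontinuous.

The contribution of this paper is the exact exponent for the controlled problem, with Euclidean constraints and a fixed feasibility ratio $M>1$ (Assumption 2). For a stabilizable plant, feasibility yields a linear gain and an ellipsoid with loss at most $n^{\theta+o(1)}$, uniformly in the plant and the number of inputs (Theorem 1). The design is a convex program. It extends to bounded matched uncertainty and references with a margin (Theorem 2). Neither static linear feedback nor a controller with a fixed quadratic barrier has a smaller worst-case exponent (Theorem 3).

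For $M=1$ the state constraint is itself a controlled invariant ellipsoid, so nothing is lost. For every $M>1$ the exponent lies strictly between $1/2$ and $1$.

Section II formulates the problem. Section III develops the controller and its guarantees. Section IV constructs the worst-case plants, and Section V concludes.

## II. Problem Formulation

The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. Positive constants $C,c$ depend only on $M$ and on any subscripts shown. Put $\alpha=\frac2\pi\arccos\frac1M$, so that $\theta=(1+\alpha)/2$.

### A. Problem Statement

Consider the plant and reference
$$\dot x=Ax+Bu,\quad A=A_0+B\Delta,\qquad \dot x_r=A_0x_r+Bu_r, \tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The pair $(A_0,B)$ is known and stabilizable. The matrix $\Delta$ is unknown, with a known bound $\|\Delta\|<\bar\Delta$. Every matched reference model has this form, with $u_r$ linear in $x_r$ and the command.

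**State Constraint:** $\|x(t)\|\le\beta$ for all $t\ge0$.

**Input Constraint:** $\|u(t)\|\le u_{\max}$ for all $t\ge0$.

**Assumption 1.** The signal $u_r$ is piecewise continuous, $\|x_r\|\le\beta/2$, and $\|u_r\|+\bar\Delta\|x_r\|\le u_{\max}/2$.

**Assumption 2.** For a fixed $M>1$ and every $x(0)$ with $\|x(0)\|\le\beta/M$, some measurable input makes the true plant satisfy both constraints.

That input may depend arbitrarily on $x(0)$ and on the unknown matrix $A$.

**Control Objective:** Satisfy both constraints and drive $e=x-x_r$ to zero, from as large a ball of initial errors as possible.

### B. Stable Transfer Matrices

A *filter* is a strictly proper, stable, complex rational matrix $G$, with impulse response $g$. Its poles are the eigenvalues of a minimal realization, always counted with multiplicity. Their number is $\deg G$. Put $\|G\|_1=\int_0^\infty\|g\|_F\,dt$.

The Hankel operator, with kernel $g(t+\tau)$, has rank $d=\deg G$ and norm $\|G\|_H\le\|G\|_\infty$. Its singular value expansion, evaluated at $\tau=t$, and its Hilbert–Schmidt norm give [16]
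$$\|G\|_\infty\le\|G\|_1\le2d\|G\|_H,\qquad \int_0^\infty t\|g\|_F^2\,dt\le d\|G\|_H^2. \tag{2}$$

For $\operatorname{Re}\lambda<0$ define the decay rate $\sigma_\lambda=-\operatorname{Re}\lambda$ and
$$\mathcal P_\lambda(\omega)=\frac{\sigma_\lambda}{\pi|i\omega-\lambda|^2},\qquad \psi_\lambda(\omega)=\frac{2\sigma_\lambda}{|i\omega-\lambda|}.$$
The convolution rule for Poisson kernels gives
$$\int\psi_\lambda^2\,\mathcal P_\mu\,d\omega=\frac{4\sigma_\lambda(\sigma_\lambda+\sigma_\mu)}{|\lambda+\bar\mu|^2}\le\frac{4\sigma_\lambda}{|\lambda-\mu|}. \tag{3}$$
The scalar filters with poles among $\lambda_1,\dots,\lambda_d$ have the orthonormal Takenaka–Malmquist basis $\phi_1,\dots,\phi_d$, which satisfies $|\phi_k(i\omega)|^2=2\pi\mathcal P_{\lambda_k}(\omega)$ [18].

**Lemma 1.** Let $G$ be a filter with $\|G\|_\infty\le1$ and poles $\lambda_1,\dots,\lambda_d$, in any order.

(a) There is a minimal realization $(\mathcal A,\mathcal B,\mathcal C)$ with the following property. If $\Pi_k$ projects on the first $k$ coordinates, then $G^{(k)}=\mathcal C\Pi_k(sI-\mathcal A)^{-1}\mathcal B$ has its poles among $\lambda_1,\dots,\lambda_k$, and
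$$\|G^{(k)}\|_\infty\le1,\qquad \|G^{(k)}(i\omega)-G^{(k-1)}(i\omega)\|\le\psi_{\lambda_k}(\omega).$$
Moreover, $\|g(t)\|_F\le\sum_k\sigma_{\lambda_k}$.

(b) If $\operatorname{Re}s<0$ and $s$ is not a pole, then
$$\|G(s)\|\le\prod_k\Big(1+\frac{4\sigma_{\lambda_k}\sigma_s}{|s-\lambda_k|^2}\Big)^{1/2}\int\|G(i\omega)\|\,\mathcal P_s(\omega)\,d\omega .$$

(c) If all decay rates lie in $[a,b]$, then $\|G\|_1^2\le Cd\log(2db/a)$.

*Proof.* (a) The bounded real lemma [17] gives a minimal realization with
$$\mathcal A+\mathcal A^*+\mathcal B\mathcal B^*+\mathcal C^*\mathcal C\preceq0 .$$
A unitary change of coordinates makes $\mathcal A$ lower triangular with the prescribed diagonal. For all $y$ and $v$,
$$2\operatorname{Re}\,y^*(\mathcal Ay+\mathcal Bv)\le\|v\|^2-\|\mathcal Cy\|^2 .$$
Let $\xi=(i\omega I-\mathcal A)^{-1}\mathcal Bv$. For $y=\Pi_k\xi$ the left side vanishes, so $\|G^{(k)}\|_\infty\le1$.

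Next take $y=\Pi_{k-1}\xi+\zeta\mathbf e_k$ and maximize the left side over $\zeta\in\mathbb C$. This gives $|(i\omega-\lambda_k)\xi_k|^2\le2\sigma_{\lambda_k}\|v\|^2$. Since $\|\mathcal C\mathbf e_k\|^2\le2\sigma_{\lambda_k}$, the difference bound follows. The bound on $g$ follows from $\|e^{t\mathcal A}\|\le1$ and $\|\mathcal B\|_F^2+\|\mathcal C\|_F^2\le2\sum\sigma_{\lambda_k}$.

(b) Apply the Poisson formula in the left half-plane to $G(s)\prod_k(s-\lambda_k)/(s+\bar\lambda_k)$.

(c) Put $\vartheta=a/(d+1)$. By (b), $\|G(\cdot-\vartheta)\|_\infty\le(1+2/d)^d\le8$. Hence (2) gives $\int e^{\vartheta t}\|g\|_F\,dt\le16d$.

Split the integral defining $\|G\|_1$ at $t_0=1/(db)$ and $t_1=\vartheta^{-1}\log(2d)$. The first part is at most $1$ by (a), and the last is at most $8$. The middle part is at most $\sqrt{d\log(t_1/t_0)}$, by (2) and Cauchy–Schwarz. ∎

## III. Proposed Methodology

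### A. Controller Design

Put $\bar u=u_{\max}+\bar\Delta\beta$ and $\bar B=(\bar u/\beta)B$. Let $J^*$ be the infimum of the convex function
$$J=\operatorname{tr}Q+\operatorname{tr}(YQ^{-1}Y^T)$$
subject to
$$Q\succeq I,\qquad A_0Q+QA_0^T+\bar BY+Y^T\bar B^T\prec0 . \tag{4}$$
Choose a feasible pair with $J\le2J^*$, and set
$$K=\frac{\bar u}{\beta}YQ^{-1},\qquad \chi=1+\frac{2\bar\Delta\beta}{u_{\max}},\qquad \rho=\frac{\beta}{2\chi\sqrt J},\qquad P=\rho^{-2}Q^{-1}.$$
For any $\gamma>0$ and any $\Xi(0)\in\mathbb R^{m\times n}$, the controller is
$$u=u_r+Ke-\hat\Delta x,\qquad \hat\Delta=\bar\Delta\,\Xi(I+\Xi^T\Xi)^{-1/2},\qquad \dot\Xi=\frac{\gamma B^TPe\,x^T}{1-e^TPe}. \tag{5}$$
It combines the logarithmic BLF [2] with a mirror-descent parametrization [19] that keeps $\|\hat\Delta\|<\bar\Delta$. The design does not use $M$. The main task is to bound $J^*$.

### B. Feasibility in Dual Form

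In Sections III-B to III-D, a *trajectory* is a bounded solution $Z=\binom XU$ of $\dot X=A_0X+\bar BU$ on $[0,\infty)$. Here $X$ and $U$ are complex matrices with any number of columns.

Apply Assumption 2, after scaling, to the real and imaginary parts of each column, and use the input $(\beta/\bar u)(u+\Delta x)$. This shows that every $X(0)$ starts a trajectory with
$$\|X(t)\|_F\le M\|X(0)\|_F,\qquad\|U(t)\|_F\le M\|X(0)\|_F. \tag{6}$$
For a filter $G$ with $n+m$ columns, define the seminorm
$$N(G)=\sup\Big|\int_0^\infty\operatorname{tr}(gZ)\,dt\Big|,$$
where the supremum is over trajectories with $\|X(t)\|_F,\|U(t)\|_F\le1$.

Call $G$ *exact* if $\int gZ\,dt=0$ whenever $X(0)=0$. Equivalently, $\int gZ\,dt=p_GX(0)$ for a matrix $p_G$, which depends linearly on $G$. Then
$$N(G)\le2\|G\|_1,\qquad N(EG)\le N(G),\qquad N(G)\le\|p_G\|_F\le MN(G). \tag{7}$$
In the second inequality, $E$ is any scalar filter whose impulse response is a probability density. It holds because advancing a trajectory in time gives a trajectory. The last pair of inequalities applies to exact $G$ and uses (6).

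A trajectory with $X(0)=0$ can also be delayed. So if $(\mathcal A,\mathcal B,\mathcal C)$ is a minimal realization of an exact filter, then $\mathcal Ce^{\tau\mathcal A}\int e^{t\mathcal A}\mathcal BZ\,dt=0$ for all such $Z$ and all $\tau\ge0$. By observability, *changing the output matrix of a minimal realization preserves exactness*.

Let $\Phi(d)\ge0$ be the least number such that
$$\|p_G\|_F^2\le\Phi(d)\,\deg G\;\|G\|_\infty^2$$
for all exact filters of degree at most $d$. It is nondecreasing and vanishes for $d<1$. By (2) and (7),
$$\|p_G\|_F\le4M\deg G\,\|G\|_\infty , \tag{8}$$
so $\Phi(d)$ is finite.

**Lemma 2.** $J^*\le4n\Phi(n)$.

*Proof.* Stabilizability gives Slater's condition for (4). Introduce multipliers $W_0,\Sigma\succeq0$ for the two constraints. Minimizing the Lagrangian over $Y$ leaves $\operatorname{tr}W_0+\operatorname{tr}Q(W-W_0)$, where
$$W=I+A_0^T\Sigma+\Sigma A_0-\Sigma\bar B\bar B^T\Sigma .$$
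Hence $J^*=\sup\{\operatorname{tr}W:\Sigma\succeq0,\ W\succeq0\}$. This set of matrices $\Sigma$ is convex and contains small positive multiples of $I$. It therefore suffices to treat $\Sigma\succ0$.

Put $S=\Sigma^{1/2}$, $D=I+W^{1/2}$, and
$$\mathcal A=-SA_0S^{-1}-S^{-1}DS^{-1},\qquad \mathcal B=[\,S^{-1}D,\ -S\bar B\,].$$
Since $D^2-2D=W-I$, direct calculation gives $\mathcal A+\mathcal A^T+\mathcal B\mathcal B^T=0$. Also $\mathcal B\mathcal B^T\succ0$, so $\mathcal A$ is Hurwitz. For $F=\mathcal B^T(sI-\mathcal A)^{-1}\mathcal B$, the matrix $I-F$ is unitary on the imaginary axis. Thus $\|F\|_\infty\le2$.

Along any trajectory, $\frac d{dt}(e^{t\mathcal A}SX)=-e^{t\mathcal A}\mathcal BZ$. So $F$ is exact with $p_F=\mathcal B^TS$, whose upper block is $D$. Therefore $\operatorname{tr}W\le\|p_F\|_F^2\le4n\Phi(n)$. ∎

### C. Separation of Frequencies and Time Scales

In this subsection, the given filters have degree at most $d$, where $d\ge1$, and $R\ge(10d)^{10}$. The first lemma splits an exact filter according to its poles, even when the groups of poles are not separated.

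**Lemma 3.** Let $G$ be exact with $\|G\|_\infty\le1$, and partition its poles into an ordered list of groups $\Lambda_j$. Let $\Lambda_j^+$ consist of the poles $\mu$, in $\Lambda_j$ or an earlier group, with $|\mu-\lambda|\le R\sigma_\lambda$ for some $\lambda\in\Lambda_j$. Then there are exact filters $G_j$, with poles among $\Lambda_j^+$, such that
$$\|G_j\|_\infty\le3,\qquad \Big\|p_G-\sum_jp_{G_j}\Big\|_F\le M .$$

*Proof.* Order the poles by groups. In Lemma 1(a), let $H_j$ be the sum of the differences $G^{(k)}-G^{(k-1)}$ belonging to $\Lambda_j$. Then $G=\sum H_j$. Each $H=H_j$ is exact, has poles only in $\Lambda_j$ and earlier groups, and satisfies
$$\|H\|_\infty\le2,\qquad\|H(i\omega)\|\le\sum_{\lambda\in\Lambda_j}\psi_\lambda(\omega).$$
By (3), each pole $\mu$ of $H$ outside $\Lambda_j^+$ satisfies
$$\Big(\int\|H\|^2\mathcal P_\mu\Big)^{1/2}\le2d/\sqrt R. \tag{9}$$

Take a minimal realization of $H$ with $\mathcal A+\mathcal A^*+\mathcal B\mathcal B^*=0$. Make it block lower triangular by a unitary transformation, with the poles in $\Lambda_j^+$ in the first block. The off-diagonal block is then $-\mathcal B_2\mathcal B_1^*$. Consequently $H=G_j+\tilde H\Theta$, where
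$$G_j=\mathcal C_1(sI-\mathcal A_1)^{-1}\mathcal B_1,\quad \tilde H=\mathcal C_2(sI-\mathcal A_2)^{-1}\mathcal B_2,\quad \Theta=I-\mathcal B_1^*(sI-\mathcal A_1)^{-1}\mathcal B_1 .$$
The filter $G_j$ is exact, and $\Theta$ is unitary on the axis. The product $G_j\Theta^{-1}=\mathcal C_1(sI+\mathcal A_1^*)^{-1}\mathcal B_1$ is antistable.

The Hankel operator of $\tilde H$ therefore sends a past input $v$ to the stable part of $H\Theta^{-1}v$. Expand this output in the Takenaka–Malmquist basis for the poles of $\tilde H$. By (9) and Cauchy–Schwarz, each vector coefficient has norm at most $2d\|v\|_2/\sqrt R$.

Thus $\|\tilde H\|_H\le2d^{3/2}/\sqrt R$, and (2) gives $\|H-G_j\|_\infty\le4d^{5/2}/\sqrt R\le1$. The filter $H-G_j$ is exact and has degree at most $d$. Summing (8) over at most $d$ nonempty groups bounds the total error by $16Md^{9/2}/\sqrt R\le M$. ∎

The next lemma shows that separated frequency bands recombine with only a constant loss.

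**Lemma 4.** Let $G$ be exact, with $\|G\|_\infty\le1$ and all decay rates at most $\delta/R^2$. Suppose its poles form groups of size at most $h$, and imaginary parts in different groups differ by at least $\delta$. Then
$$\|p_G\|_F^2\le C\big(\Phi(h)\deg G+1\big).$$

*Proof.* Apply Lemma 3. No group is enlarged, so the resulting filters $G_l$ have degrees $d_l\le h$ with $\sum d_l\le\deg G$. Put $r=\delta/R$. Lemma 1(a) gives $\sum_l\|g_l(t)\|_F\le r$.

The filter with impulse response $g_l(t+\cdot)$ is exact and has $H^\infty$ norm at most $3+rt$. Its matrix $p_l(t)$ therefore satisfies
$$\|p_l(t)\|_F^2\le\Phi(h)\,d_l\,(3+rt)^2 .$$
Splitting the integral defining $N$ at time $t$ gives
$$N\Big(\sum_lG_l\Big)\le2rt+\Big\|\sum_lp_l(t)\Big\|_F. \tag{10}$$

The entries of $e^{-rt}p_l(t)$ are impulse responses with poles among the points $\lambda-r$, for $\lambda$ in group $l$. Two Takenaka–Malmquist functions from different shifted groups have inner product of modulus at most $\int\sqrt{\mathcal P_\mu\mathcal P_{\mu'}}\le3/\sqrt R$. To see this, split the axis midway between their frequencies. On each half, one of the two kernels has mass at most $2/R$.

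The joint Gram matrix of these bases thus has norm at most $2$, so
$$\int e^{-2rt}\Big\|\sum_lp_l\Big\|_F^2dt\le2\sum_l\int e^{-2rt}\|p_l\|_F^2\,dt .$$
Square (10), average it against $2re^{-2rt}dt$, and use (7). ∎

For separated time scales, the precise constant $M$ must be retained. This is done by averaging over times at which finitely many oscillations nearly recur.

**Lemma 5.** Let $0<\eta<1$, and let $\Gamma\subset\mathbb R$ be finite and nonempty. There are a number $\nu$, depending only on $|\Gamma|$ and $\eta$, and a set $\Gamma'\supset\Gamma$ of at most $\nu$ real points, with the following property.

Let $R\ge(10d\nu/\eta)^{10}$ and $r>0$. Let $G_\pm$ be exact filters of the same size, with $\|G_\pm\|_\infty\le1$. Suppose the poles of $G_-$ are at distance at least $Rr$ from $i\Gamma'$, and those of $G_+$ are within $r/R$ of $i\Gamma$. Then
$$\|p_{G_+}\|_F\le M\|p_{G_+}+p_{G_-}\|_F+M\sqrt d\,\big(4\eta\sqrt{\Phi(d)}+6\nu\big).$$

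*Proof.* For an integer $q\ge1$, consider the kernel of Bochner–Fejér type
$$k(t)=\prod_{\omega\in\Gamma}\cos^{2q}(\omega t/2)=\sum_{\omega\in\Gamma'}k_\omega e^{i\omega t}.$$
Here $\Gamma'$ consists of the integer combinations of $\Gamma$ with coefficients in $[-q,q]$. Put $\nu=(2q+1)^{|\Gamma|}$. The coefficients $k_\omega$ are nonnegative and symmetric, they sum to one, and $k_0\ge1/\nu$. Hence $\int_0^\infty k(t)re^{-rt}dt\ge1/\nu$.

Normalize $k(t)re^{-rt}$ to a probability density. Its transform is
$$E(s)=\sum_{\omega\in\Gamma'}\frac{a_\omega r}{s-s_\omega},\qquad s_\omega=i\omega-r,\qquad\sum|a_\omega|\le\nu .$$
If $\omega\in\Gamma$ and $|e^{i\omega t}-1|>\eta/2$, then $k(t)\le(1-\eta^2/16)^q$. Fix $q$ so large that $2\nu(1-\eta^2/16)^q\le\eta/2$. Then $|E-1|\le\eta$ on $i\Gamma$, for every $r$.

Write
$$EG_\pm=\tilde G_\pm+T_\pm,\qquad T_\pm=\sum_\omega\frac{a_\omega r}{s-s_\omega}G_\pm(s_\omega).$$
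By the resolvent identity, $\tilde G_\pm$ arises from $G_\pm$ by replacing $\mathcal C$ with $\mathcal CE(\mathcal A)$. So $\tilde G_-$ and $G_+-\tilde G_+$ are exact, of degree at most $d$.

*The filter $G_-$.* Let $\omega\in\Gamma'$. On the left half of the disc $|s-i\omega|\le\sqrt R\,r$, each fraction in Lemma 1(b) is at most $16/\sqrt R$. Thus $\|G_-\|\le2$ on the whole disc.

The function $r(G_-(s)-G_-(s_\omega))/(s-s_\omega)$ is then bounded by $8/\sqrt R$ on the boundary of the disc and on the axis outside it. The maximum principle gives the same bound inside. Hence $\|\tilde G_-\|_\infty\le\eta$.

*The filter $G_+$.* At $s=s_\omega$, each fraction in Lemma 1(b) is at most $16/R$. Lemma 1(a) and (3) then give $\|G_+(s_\omega)\|\le2d\sqrt{8/R}\le\eta/\nu$.

On the axis within $r/\sqrt R$ of $i\Gamma$, the bound $|E'|\le\nu/r$ gives $|1-E|\le2\eta$. Elsewhere on the axis, $|1-E|\le2$ and Lemma 1(a) gives $\|G_+\|\le4d/\sqrt R\le\eta$. Hence
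$$\|G_+-\tilde G_+\|_\infty=\|(1-E)G_++T_+\|_\infty\le3\eta .$$

The matrices $G_\pm(s_\omega)$ have rank at most $d$, so $\|T_++T_-\|_1\le3\nu\sqrt d$. Now apply (7) and the definition of $\Phi$ to
$$G_+=E(G_++G_-)+(G_+-\tilde G_+)-\tilde G_--(T_++T_-).\qquad∎$$

### D. The Dimension Estimate

The exponent enters through a quantitative form of the Helson–Szegő angle argument [15]. Related estimates for bases appear in [12], [14].

**Lemma 6.** Let $y_1,\dots,y_L$ lie in a complex Hilbert space, and let $\mathcal E\ge0$. Suppose that, for all $c\in\mathbb C^L$ and $1\le j<L$,
$$\Big\|\sum_{k>j}c_ky_k\Big\|\le M\Big\|\sum_kc_ky_k\Big\|+\mathcal E\|c\| .$$
Then $\|\sum y_k\|^2\le CL^\alpha\big(\sum\|y_k\|^2+L^2\mathcal E^2\big)$.

*Proof.* Put $b^2=\sum\|y_k\|^2$ and $h^2=(2Mb\mathcal E+\mathcal E^2)/(M^2-1)$. The vectors $y_k\oplus h\mathbf e_k$ satisfy the hypothesis with $\mathcal E=0$. Since $Lh^2\le C(b^2+L^2\mathcal E^2)$, it suffices to treat that case.

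Let $\kappa=\sqrt{1-M^{-2}}=\sin(\pi\alpha/2)$. Take $y\in\operatorname{span}_{k>j}y_k$ and $y'\in\operatorname{span}_{k\le j}y_k$. Minimizing over $\zeta$ in $\|y\|\le M\|y+\zeta y'\|$ gives $|\langle y,y'\rangle|\le\kappa\|y\|\|y'\|$.

Put $\varrho=e^{-1/L}$, $z_k=\varrho^{-k}y_k$, and $w(\zeta)=\|\sum\bar\zeta^kz_k\|^2$. Integrals below are means over the unit circle. Let $f=\sum f_l\zeta^l$ be analytic near the closed disc. Apply the angle bound to
$$y=\sum_{k>j}f_{k-j-1}z_k,\qquad y'=\sum_{k\le j}\bar f_{j-k}z_k,$$
and sum over $j\in\mathbb Z$. Cauchy–Schwarz and Parseval give
$$\Big|\int\zeta f^2w\Big|\le\kappa\int|f|^2w .$$

Let $v=(1+\varrho\zeta)/(1-\varrho\zeta)$. The function $(v^{1-\alpha}-1)/\zeta$ has no zeros in $|\zeta|<1/\varrho$, so it equals some $f^2$. Therefore
$$\int\big(\operatorname{Re}v^{1-\alpha}-\kappa|v|^{1-\alpha}\big)w\le2\int w .$$
For $|\varphi|\le\pi/2$, concavity gives
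$$\cos((1-\alpha)\varphi)-\kappa\ge(1-\kappa)(1-2|\varphi|/\pi)\ge c\cos\varphi .$$
Since $|v|\le CL$, the bracket in the last integral is at least $cL^{-\alpha}\operatorname{Re}v$. The function $\operatorname{Re}v$ is the Poisson kernel at $\varrho$, so Jensen's inequality yields
$$\Big\|\sum y_k\Big\|^2\le\int w\operatorname{Re}v\le CL^\alpha\int w\le CL^\alpha b^2 .\qquad∎$$

**Lemma 7.** For every $\varepsilon>0$ and $d\ge1$, $\Phi(d)\le C_\varepsilon d^{\alpha+\varepsilon}$.

*Proof.* Fix a large integer $L$ and put $\eta=L^{-3}$. Let $F$ be exact, with degree $d$ and $\|F\|_\infty\le1$.

*Step 1: choice of frequencies and scales.* Sort the imaginary parts of the poles and select every $(\lfloor d/L\rfloor+1)$-th one. This gives a nonempty set $\Gamma_L$ of at most $L$ points. Each component of $\mathbb R\setminus\Gamma_L$ contains at most $d/L$ of the imaginary parts.

Define $\Gamma_j=(\Gamma_{j+1})'$ by Lemma 5, for $j=L-1,\dots,1$. The associated constants have a common bound $\nu$ depending only on $L$. Put $R=(10d\nu/\eta)^{10}$.

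Set $r_0=\infty$. Given $r_j$, let $r_{j+1}$ be the largest $r>0$ such that $[r,r_j/R^4)$ contains more than $d/L$ decay rates. If there is none, put $q=j$ and $r_{q+1}=0$. Then $q<L$, and each interval $(r_{j+1},r_j/R^4)$ contains at most $d/L$ decay rates.

Define the decreasing regions
$$\Omega_0=\mathbb C,\qquad\Omega_j=\{s:\operatorname{dist}(s,i\Gamma_j)\le r_j\}\ \ (1\le j\le q),\qquad\Omega_{q+1}=\emptyset .$$
Apply Lemma 3 to the groups of poles in $\Omega_j\setminus\Omega_{j+1}$, obtaining $F_0,\dots,F_q$. The poles of $F_j$ lie outside $\Omega_{j+1}$ and, for $j\ge1$, within $2Rr_j$ of $i\Gamma_j$.

Filters whose indices differ by at least two therefore have disjoint sets of poles. So the degrees $d_j=\deg F_j$ sum to at most $d$ over each parity class.

*Step 2: one piece.* Assume $d_j\ge1$. Assign each pole of $F_j$ to the first of these groups whose condition it satisfies:

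1. $\sigma_\lambda\ge r_j/R^6$;
2. $\sigma_\lambda>r_{j+1}$;
3. $\sigma_\lambda>r_{j+1}/R^4$;
4. all remaining poles.

The first group is empty for $j=0$, and the last two are empty for $j=q$. Apply Lemma 3 to $F_j/3$. Enlarging a group adds only faster poles, and raises its largest decay rate by a factor of at most $R+1\le R^2$.

In each of the first and third filters, the ratio of any two decay rates is at most $R^8$. By Lemma 1(c) and (7), each has $\|p\|_F^2\le Cd_j\log R$.

The second filter has its decay rates in $(r_{j+1},r_j/R^4)$. Its degree is therefore at most $\min(d_j,d/L)$.

The fourth has decay rates at most $r_{j+1}/R^2$, and its poles lie outside $\Omega_{j+1}$. Their imaginary parts are thus at distance at least $r_{j+1}/2$ from $\Gamma_L$. Group them by the components of $\mathbb R\setminus\Gamma_L$, and apply Lemma 4 with $\delta=r_{j+1}$ and $h=d/L$.

Adding the four contributions gives
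$$\|p_{F_j}\|_F^2\le Cd_j\big(\Phi(d/L)+\log R\big). \tag{11}$$

*Step 3: recombination.* Fix a parity class, coefficients $c_k$, and consecutive members $j-1$ and $j+1$ of the class. With sums restricted to that class, put
$$G_-=\sum_{k<j}c_kF_k,\qquad G_+=\sum_{k>j}c_kF_k .$$
Both have degree at most $d$ and $H^\infty$ norm at most $3\sqrt L\|c\|$. After scaling, Lemma 5 applies with $\Gamma=\Gamma_{j+1}$ and $r=r_j/R$. Thus the matrices $p_{F_k}$ in this class satisfy the hypothesis of Lemma 6, with
$$\mathcal E=3M\sqrt{Ld}\,\big(4\eta\sqrt{\Phi(d)}+6\nu\big).$$
Apply Lemma 6 to both classes and use (11). This gives
$$\|p_F\|_F^2/d\le CL^\alpha\Phi(d/L)+C_L\log(2d)+CL^{-2}\Phi(d).$$

The right side is nondecreasing in $d$, so it bounds $\Phi(d)$. For large $L$ the last term can be absorbed, leaving
$$\Phi(d)\le C'L^\alpha\Phi(d/L)+C_L\log(2d),$$
where $C'$ depends only on $M$. Choose $L$ so that also $C'\le L^\varepsilon/2$. Induction, starting from $\Phi=0$ on $[0,1)$, proves the claim. ∎

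### E. State and Input Constraint Satisfaction

**Theorem 1.** Let $(A,B)$ be stabilizable and satisfy Assumption 2, and let $\varepsilon>0$. There are $K$ and $P\succ0$ such that:

(i) $(A+BK)^TP+P(A+BK)\prec0$.

(ii) $\|x\|\le\beta$ and $\|Kx\|\le u_{\max}$ whenever $x^TPx\le1$.

(iii) This ellipsoid contains the ball of radius $c_\varepsilon\beta n^{-\theta-\varepsilon}$, where $c_\varepsilon$ depends only on $M$ and $\varepsilon$.

*Proof.* Use (4) with $A_0=A$, $\Delta=0$ and $\bar u=u_{\max}$, for which (6) holds. Lemmas 2 and 7 give
$$J\le2J^*\le C_\varepsilon n^{1+\alpha+2\varepsilon}=C_\varepsilon n^{2\theta+2\varepsilon}. \tag{12}$$
The definition of $J$ implies
$$\|x\|^2\le J\,x^TQ^{-1}x,\qquad\|Kx\|^2\le(\bar u/\beta)^2J\,x^TQ^{-1}x. \tag{13}$$
Take $P=J\beta^{-2}Q^{-1}$. Then (4) gives (i), and (13) gives (ii). Part (iii) follows from $Q\succeq I$ and (12). ∎

**Theorem 2.** Consider (1) under Assumptions 1 and 2, with the controller (5). For every $\varepsilon>0$,
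$$\rho\ge\frac{c_\varepsilon\,\beta\,n^{-\theta-\varepsilon}}{1+2\bar\Delta\beta/u_{\max}} .$$
If $\|e(0)\|<\rho$, the solution exists for all time, and:

(i) The state constraint holds.

(ii) The input constraint holds.

(iii) The controller state $\Xi$ is bounded.

(iv) $e(t)\to0$ as $t\to\infty$.

*Proof.* Lemmas 2 and 7 again give (12), and hence the bound on $\rho$. Since $Q\succeq I$, initially $e^TPe<1$. The error obeys
$$\dot e=(A_0+BK)e+B(\Delta-\hat\Delta)x .$$
Consider
$$V=-\tfrac12\log(1-e^TPe)+\gamma^{-1}\Big[\bar\Delta\operatorname{tr}(I+\Xi^T\Xi)^{1/2}-\operatorname{tr}(\Delta^T\Xi)\Big].$$
The bracket has gradient $\hat\Delta-\Delta$ and is at least $(\bar\Delta-\|\Delta\|)\|\Xi\|_F$. By (4) and (5),
$$\dot V=\frac{e^TP(A_0+BK)e}{1-e^TPe}\le-b\|e\|^2$$
for some $b>0$. Hence $e^TPe$ stays bounded away from $1$ and $\Xi$ is bounded. The solution is therefore global, and (iii) holds.

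By (13), $\|e\|\le\beta/(2\chi)$ and
$$\|Ke\|+\bar\Delta\|e\|\le\frac{\bar u+\bar\Delta\beta}{2\chi}=\frac{u_{\max}}2 .$$
Together with Assumption 1, these bounds give (i) and (ii). Finally, $e\in\mathcal L_2$ and $e,\dot e$ are bounded, so Barbalat's lemma gives (iv). ∎

## IV. Worst-Case Plants

The plants below consist of unstable oscillators on widely separated time scales. A feasible input can deal with them one at a time, whereas a static gain responds to all of them at once. The norm comes from a weighted trigonometric basis, as in [13], [14].

**Theorem 3.** Let $M>1$, $\varepsilon>0$, $n\ge2$ and $\beta,u_{\max}>0$. There is a stabilizable single-input plant of order $n$, satisfying Assumption 2, for which each of the following implies $\rho\le C_\varepsilon\beta n^{-\theta+\varepsilon}$:

(i) Some feedback $u=Kx$ gives bounded trajectories with $|u|\le u_{\max}$ from every $\|x(0)\|\le\rho$.

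(ii) Some ellipsoid $\{x^TPx\le1\}$, with $P\succ0$, contains the ball of radius $\rho$ and can be kept invariant by inputs with $|u|\le u_{\max}$.

*Proof.* Scale so that $\beta=u_{\max}=1$. Take $n=2q$. For odd $n$, append an orthogonal, decoupled state $\dot x_n=-x_n$.

*The norm.* Choose $a\in(0,\alpha)$ with $a\ge\alpha-2\varepsilon$. Put $\varphi=\pi a/2$ and $M_1=1/\cos\varphi<M$. For $0<\varrho<1$ define
$$h(\zeta)=\Big(\frac{1-\zeta}{1-\varrho\zeta}\Big)^a,\qquad w=|h|\le2,\qquad\|\xi\|^2=\int\Big|\sum_{k=1}^q\xi_k\zeta^k\Big|^2w .$$
The integral is the mean over the unit circle. After a linear change of coordinates, this is the Euclidean norm on $\mathbb C^q=\mathbb R^n$.

Since $|\arg h|\le\varphi$, one has $|w-h\cos\varphi|\le w\sin\varphi$. If a polynomial $y$ uses only powers above $k$ and $y'$ only powers up to $k$, then $\int y\bar y'h=0$. Thus $|\langle y,y'\rangle|\le\sin\varphi\,\|y\|\|y'\|$, which gives $\|y\|\le M_1\|y+y'\|$.

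By dominated convergence, $\delta^2=\int(w-1)^2/w\to0$ and $\int w^{-1}\to1$ as $\varrho\to1$. Fix $\varrho$, independently of $q$, so that
$$\int w^{-1}\le4,\qquad M_2^2:=M_1^2+8\delta M_1<M^2 .$$
For $c\in\mathbb C^q$ and $y=\sum_{l>k}c_l\mathbf e_l$, Cauchy–Schwarz gives $|c_k|\le2\|c\|$ and $|\langle y,\mathbf e_k\rangle|\le\delta\|y\|$. Hence, for complex $b$ with $|b|\le1$,
$$\|y+bc_k\mathbf e_k\|^2\le\|y+c_k\mathbf e_k\|^2+4\delta|c_k|\|y\|\le M_2^2\|c\|^2. \tag{14}$$
The vector $\mathbf 1=(1,\dots,1)$ satisfies
$$\|\mathbf 1\|^2\le C_\varepsilon\int_0^\pi\min(q^2,t^{-2})\,t^a\,dt\le C_\varepsilon q^{1-a}. \tag{15}$$

*The plant.* For small $\tau>0$, let
$$\dot\xi_k=\lambda_k\xi_k+8\mu_ku,\qquad\lambda_k=\mu_k+i\omega_k,\qquad\omega_k=\tau^{2k-1},\qquad\mu_k=\tau^{2k},$$
with $u$ real. The eigenvalues are distinct and every mode is actuated, so the plant is controllable. Below, $q$ is fixed and $\tau\to0$.

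*Feasibility.* For $c\in\mathbb C^q$, apply
$$u(t)=-\tfrac12\sum_l\operatorname{Re}(c_le^{i\omega_lt})\,(e^{-\mu_lt}-e^{-\omega_lt}).$$
The intervals $[\mu_l,\omega_l]$ are disjoint, so $|u|\le\frac12\max|c_l|\le\|c\|$.

The bounded response of mode $k$ to a term $e^{st}$ is $8\mu_ke^{st}/(s-\lambda_k)$. This gain equals $-4$ for $s=-\mu_k+i\omega_k$, and it is $O(\tau)$ for every other exponent in $u$. So there is a trajectory with
$$\xi_k(t)=c_ke^{(-\mu_k+i\omega_k)t}+O(\tau)\|c\|,$$
uniformly in $t\ge0$. The real-linear map $c\mapsto\xi(0)$ equals $I+O(\tau)$, so every initial state is obtained.

Given $t$, let $k$ be the least index with $t<\tau^{-2k-1/2}$, or $k=q$ if there is none. Uniformly in $t$, the factors $e^{(-\mu_l+i\omega_l)t}$ are $o(1)$ for $l<k$ and $1+o(1)$ for $l>k$. By (14),
$$\|\xi(t)\|\le(M_2+o(1))\|\xi(0)\| .$$
Assumption 2 therefore holds for small $\tau$.

*Proof of (i).* Write $u=\sum_l\operatorname{Re}(\kappa_l\xi_l)$. If $\rho<1/q$ there is nothing to prove. Otherwise the input bound at $t=0$ gives $|\kappa_l|\le2q$. The closed-loop characteristic polynomial is the open-loop one multiplied by
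$$1-\sum_l4\mu_l\Big(\frac{\kappa_l}{s-\lambda_l}+\frac{\bar\kappa_l}{s-\bar\lambda_l}\Big).$$
Substitute $s=i\omega_k+\mu_k\zeta$ and multiply this factor by $\zeta-1$. The result is $\zeta-1-4\kappa_k+O(\tau)$, uniformly for bounded $\zeta$ and $|\kappa_l|\le2q$.

By Rouché's theorem, the closed loop has an eigenvalue with $\zeta=1+4\kappa_k+O(\tau)$. For small $\tau$, chosen independently of $K$, boundedness thus forces $\operatorname{Re}\kappa_k\le-1/8$ for every $k$. Then $|K\mathbf 1|\ge q/8$, and (15) gives
$$\rho\le8\|\mathbf 1\|/q\le C_\varepsilon q^{-(1+a)/2}\le C_\varepsilon n^{-\theta+\varepsilon}.$$

*Proof of (ii).* The reduction to (i) is in the spirit of [6]. Choose real coordinates with $P=I$ and $B=b_0\mathbf e_1$, where $b_0>0$, and use their standard norm. Invariance at the boundary, together with homogeneity, requires
$$x^TAx\le b_0|x_1|\,\|x\|\quad\text{for all }x .$$
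The left side is nonpositive on $x_1=0$, so it is concave on the hyperplane $x_1=1$. The right side is convex there. An affine function separates them, so some row vector $k$ satisfies
$$x^TAx\le b_0\,kx\le b_0\|x\|\quad\text{whenever }x_1=1 .$$

If $k_1>0$, taking $x=k^T/k_1$ shows that $\|k\|\le1$. Otherwise, letting $\|x\|\to\infty$ shows that $\|(k_2,\dots,k_n)\|\le1$. In that case replace $k_1$ by $0$, which preserves the left inequality.

Homogeneity now gives $x^T(A-Bk)x\le0$ for all $x$. So $u=-kx$ keeps the ellipsoid invariant with $|u|\le1$, and (i) applies. ∎

Part (ii) places no restriction on how the input is generated. With $x_r=0$, it covers every saturated, nonlinear or adaptive controller that keeps a fixed quadratic barrier's ellipsoid invariant, even if $A$ is known.

## V. Conclusion

For stabilizable linear plants with Euclidean state and input constraints and a fixed feasibility ratio $M>1$, the worst-case loss of a quadratic barrier design is $n^{\theta+o(1)}$, with $\theta=\frac12+\frac1\pi\arccos\frac1M$. Static linear feedback has the same exponent. An adaptive controller attains it under bounded matched uncertainty and a reference margin.

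The bounds match in the exponent only. The constant in the upper estimate is large, and the worst-case plants are very stiff. The lower bound does not cover dynamic or nonlinear controllers that have no invariant ellipsoid. Removing the factor $n^\varepsilon$ and treating persistent disturbances are left for future work.
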